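# On the Convergence to Local Minimizers of a Differential Inclusion Built upon a Generic Semiconvex Constrained Minimization Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the exact penalty differential inclusion that Nistri and Quincampoix associated with a nonsmooth minimization problem on a compact set. Their theorem asserts that the trajectories approach the set of constrained critical points. We assume that the data are semiconvex, that their qualification condition holds, and that the penalty is large. We prove that, after almost every $C^2$ perturbation of the objective, the trajectory issuing from almost every point near the constraint set converges exponentially to a strong local minimizer of the perturbed problem. The dynamics is deterministic, and neither definability nor an active manifold is assumed. For semialgebraic semiconvex data, analytic perturbations suffice, whereas linear ones do not. Examples show that semiconvexity cannot be replaced by piecewise affinity or by $C^{1,\alpha}$ regularity with $\alpha<1$.

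**Key Words.** Nonsmooth constrained minimization, differential inclusions, semiconvex functions, saddle points, prevalence.

## 1. Introduction

Our aim is to show that a penalty dynamics designed to find critical points typically finds local minimizers when the data are semiconvex. Let $\phi,V:\mathbb R^n\to\mathbb R$ be locally Lipschitz, let $S=\{V\le0\}$ be nonempty and compact, and consider the problem

$$\min_S\phi. \tag{1}$$

Its critical set is $\mathcal C=\{x\in S:0\in\partial\phi(x)+N_S(x)\}$, with generalized gradients and normal cones in the sense of Clarke. Nistri and Quincampoix (Ref. 1) studied the field

$$\psi_\sigma(x)=\begin{cases}-\partial\phi(x)-\sigma\partial V(x),&x\notin S,\\ -\partial\phi(x),&x\in\operatorname{int}S,\\ -\partial\phi(x)-[0,\sigma]\partial V(x),&x\in\partial S.\end{cases}$$

For the objective $\phi+h$, with $h\in C^2(\mathbb R^n)$, their dynamics reads

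$$\dot x(t)\in\psi_\sigma(x(t))-\nabla h(x(t)),\quad\text{for a.a. }t\ge0. \tag{2}$$

Theorem 3.1 of Ref. 1 states that, under condition (H1) below and for large $\sigma$, the trajectories starting near $S$ enter $S$ in finite time, stay there, and approach the critical set.

That statement needs an additional hypothesis. Its proof uses a descent property which general Lipschitz functions lack (Ref. 2), and Example 4.1 below contradicts it with piecewise affine data. It is correct for semiconvex data, the class for which Ref. 1 also proves uniqueness of the trajectories. We work in this class.

Convergence of such dynamics to the set of equilibria is known for regular data (Refs. 3–4) and, more generally, whenever a chain rule holds along curves (Refs. 5–6). Łojasiewicz inequalities give convergence to a single equilibrium (Refs. 7–8). These results allow the limit to be a saddle point.

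For a smooth unconstrained Morse function, almost every trajectory avoids the saddles, because stable manifolds are null sets and the flow consists of diffeomorphisms. This argument breaks down for (2). Trajectories merge, so an open set can be carried into a stable manifold; Ref. 9 exhibits this for the projected gradient method.

The closest positive results concern other dynamics and rely on a smooth active manifold, which exists for almost every linear perturbation of a semialgebraic or definable problem (Ref. 10). Davis and Drusvyatskiy (Ref. 11) treat proximal iterations, damped so that preimages of null sets are null. References 12–14 treat iterations with noise at every step. For nonregular functions, even the noisy iterations can fail (Refs. 15–16).

We prove convergence to local minimizers for the inclusion (2) itself, for all semiconvex data satisfying (H1). The price is an arbitrarily small $C^2$ perturbation $h$, drawn once from a probability measure that depends only on $n$. The conclusion concerns $\phi+h$ and can be false for $h=0$.

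Three earlier ideas enter the proof. Breaking a connection to a saddle by a localized perturbation is classical for smooth gradient systems (Ref. 17), and its effect is measured by a Melnikov integral. The Minty parametrization supplies a substitute for the Hessian, as in the differentiability theorems of Alexandrov and Mignot (see Ref. 18). This substitute is only a pointwise derivative, so the stable manifold theorem does not apply. We use instead quantitative differentiation (Ref. 19) to find scales at which the perturbation dominates the error of linearization.

Section 2 proves the invariance of $S$ and reduces (2) to a subgradient flow. Section 3 contains the main theorem and its semialgebraic variant. The Appendix (Section 4) gives three examples that delimit these results.

## 2. Invariance of the Set S and Reduction of the Dynamics (2)

Let $B$ be the closed unit ball. We assume the following conditions.

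**(H1)** There are $R,m>0$ such that $|v|\ge m$ whenever $x\in(S+RB)\setminus S$ and $v\in\partial V(x)$.

**(SC)** Each point of $K=S+RB$ has a convex neighborhood on which $\phi+c|\cdot|^2$ and $V+c|\cdot|^2$ are convex for some $c$.

Since $R$ may be decreased, (SC) concerns only a neighborhood of $S$. The conditions on $V$ hold, for instance, for the distance to a compact convex set or proximal retract, and for a maximum of finitely many $C^2$ constraints under the Mangasarian–Fromovitz condition. Put

$$l=\max\{|v|:v\in\partial\phi(x),\ x\in K\},\qquad r=\min\{V(x):\operatorname{dist}(x,S)=R\}>0,$$

$$U=\{x:\operatorname{dist}(x,S)<R,\ V(x)<r\},\qquad V^+=\max(V,0),$$

$$l_h=l+\max_K|\nabla h|,\qquad \mathcal O_\sigma=\{h\in C^2(\mathbb R^n):l_h<\sigma m\}.$$

For $\kappa\ge2$, let $\mathcal F_\kappa$ be the class of functions $F:\mathbb R^n\to\mathbb R$ such that $F+\frac{\kappa-1}2|\cdot|^2$ is convex. A *trajectory of $F$* is a solution of $\dot x\in-\partial F(x)$. We recall some standard facts (Refs. 20–21). From each point there issues exactly one trajectory, it is defined on $[0,\infty)$, and

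$$(d/dt)F(x(t))=-|\dot x(t)|^2\quad\text{a.e.} \tag{3}$$

If $\dot y\in-\partial F(y)+b(t)$ and $s\le t$, then

$$|x(t)-y(t)|\le e^{\kappa(t-s)}\Big(|x(s)-y(s)|+\int_s^t|b|\Big). \tag{4}$$

Applied to time shifts of $x$, this gives, at points of differentiability $s\le t$,

$$|\dot x(t)|\le e^{\kappa(t-s)}|\dot x(s)|. \tag{5}$$

The invariance argument below follows Refs. 1 and 3.

**Proposition 2.1.** Assume (H1) and (SC), and let $\sigma>0$. There are $\kappa$ and $f\in\mathcal F_\kappa$ with $f=\phi+\sigma V^+$ near $K$. For $h\in\mathcal O_\sigma$ and $x_0\in U$, the inclusion (2) has a unique solution issuing from $x_0$. This solution stays in $U$, solves $\dot x\in-\partial(f+h)(x)$, and lies in $S$ for

$$t\ge V^+(x_0)/[m(\sigma m-l_h)].$$

Once in $S$, it never leaves $S$.

**Proof.** Near each point of $K$, the function $W=\phi+\sigma V^+$ is a supremum of quadratic functions with bounded coefficients. Let $f$ be the product of $W$ with a nonnegative smooth cutoff, equal to 1 near $K$ and supported in a small neighborhood of $K$. Then $f$ is locally semiconvex and compactly supported, so it belongs to some $\mathcal F_\kappa$. The sum and maximum rules hold with equality for regular functions (Ref. 20). Hence $\psi_\sigma=-\partial f$ on $U$, and we have existence and uniqueness as long as the solution is in $U$.

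For a.a. $t$ with $x(t)\in U\setminus S$, write $\dot x=-\eta-\sigma v$, where $|\eta|\le l_h$ and $v\in\partial V(x)$. The chain rule for semiconvex functions gives

$$(d/dt)V(x)=\langle v,\dot x\rangle\le|v|(l_h-\sigma|v|)\le-m(\sigma m-l_h).$$

Thus $V^+(x(t))$ is nonincreasing and vanishes by the stated time. In particular, the solution stays in the compact set $\{x\in K:V(x)\le V^+(x_0)\}\subset U$. □

## 3. Reachability of the Set of Local Minimizers

The main result is the following.

**Theorem 3.1.** There is a compactly supported probability measure $\mu$ on $C^2(\mathbb R^n)$, depending only on $n$ and carried by functions with $|\nabla h|\le1$ and $\|\nabla^2h\|\le1$, which has the following property.

Assume (H1) and (SC). Let $\delta>0$, $\sigma>(l+\delta)/m$, and $x_0\in U$. Then, for $\mu$-almost every $h$, the solution of (2) with perturbation $\delta h$ issuing from $x_0$ satisfies:

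- **(C1)** it enters $S$ at a time $\tau\le V^+(x_0)/[m(\sigma m-l-\delta)]$;
- **(C2)** it stays in $S$ from then on;
- **(C3)** there are $p\in S$ and $M>0$ such that $|x(t)-p|\le Me^{-t/M}$ for all $t\ge0$;
- **(C4)** $p$ is a strong local minimizer: for some $c>0$ and all $x\in S$ near $p$,
$$(\phi+\delta h)(x)\ge(\phi+\delta h)(p)+c|x-p|^2.$$

We begin with two lemmas. For $F\in\mathcal F_\kappa$, the resolvent

$$J_F=(\partial F+\kappa I)^{-1}$$

is 1-Lipschitz on $\mathbb R^n$ and is the gradient of the convex conjugate $\Phi=(F+\frac\kappa2|\cdot|^2)^*$. A point $p$ is critical for $F$ exactly when $J_F(\kappa p)=p$.

We call such a point *nondegenerate* if $J_F$ is differentiable at $\kappa p$ and $1/\kappa$ is not an eigenvalue of the symmetric matrix $DJ_F(\kappa p)$. If, in addition, some eigenvalue exceeds $1/\kappa$, we call $p$ a *saddle*. For smooth $F$, this matrix is $(\nabla^2F(p)+\kappa I)^{-1}$, so these are the usual notions, with maxima counted as saddles.

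**Lemma 3.1.** Let $F\in\mathcal F_\kappa$.

(i) For a.a. $a\in\mathbb R^n$, all critical points of $F-\langle a,\cdot\rangle$ are nondegenerate.

(ii) If $p$ is a nondegenerate critical point, there are $c,\nu>0$ such that

$$|x-p|\le c|v|\quad\text{whenever }|x-p|\le\nu,\ v\in\partial F(x). \tag{6}$$

If $p$ is not a saddle, it is a strong local minimizer of $F$.

(iii) If a trajectory converges to $p$, then $p$ is critical and, at points of differentiability $t$,

$$|\dot x(t)|\le C_\kappa|x(s)-p|/(t-s),\qquad 0<t-s\le1. \tag{7}$$

(iv) If all critical points are nondegenerate, each bounded trajectory converges to some $p$, and there is $M$ such that

$$|x(t)-p|\le Me^{-(t-s)/M}|x(s)-p|,\qquad t\ge s\ge0. \tag{8}$$

**Proof.** Let $G(w)=w-\kappa J_F(w)$. If $v\in\partial F(x)$, then $J_F(v+\kappa x)=x$ and $G(v+\kappa x)=v$.

(i) By the Rademacher theorem and the area formula, for a.a. $a$ the Lipschitz map $G$ has an invertible derivative at every point of $G^{-1}(a)$. The resolvent of $F-\langle a,\cdot\rangle$ is $J_F(\cdot+a)$, and its critical points satisfy $G(\kappa p+a)=a$. The assertion follows.

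(ii) Since $G(\kappa p)=0$ and $DG(\kappa p)$ is invertible,

$$|J_F(w)-p|\le|w-\kappa p|\le c|G(w)|$$

for $w$ near $\kappa p$. This gives (6) when $|x-p|,|v|\le\nu$, with $\nu$ small. For $|v|>\nu$ and $c\ge1$, (6) is trivial.

If $p$ is not a saddle, choose $\alpha\in(0,1/\kappa)$ larger than all the eigenvalues of $DJ_F(\kappa p)$. For small $u$,

$$\Phi(\kappa p+u)\le\Phi(\kappa p)+\langle p,u\rangle+\tfrac\alpha2|u|^2,\qquad \Phi(\kappa p)=\tfrac\kappa2|p|^2-F(p).$$

Insert this in $F(x)+\frac\kappa2|x|^2\ge\langle x,\kappa p+u\rangle-\Phi(\kappa p+u)$, with $u=(x-p)/\alpha$. We obtain

$$F(x)\ge F(p)+\tfrac12(1/\alpha-\kappa)|x-p|^2.$$

(iii) Along a bounded trajectory, $\int_0^\infty|\dot x|^2<\infty$, so $\dot x\to0$ by (5). Hence all its limit points are critical. Suppose that $x(t)\to p$. The function $\Delta(t)=F(x(t))-F(p)$ is nonnegative and nonincreasing, and the subgradient inequality gives

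$$\Delta\le-\langle\dot x,x-p\rangle+\tfrac\kappa2|x-p|^2. \tag{9}$$

Integrate over $[s,s']$, where $s'=(s+t)/2$, and use (4) with $y\equiv p$. This yields

$$(s'-s)\Delta(s')\le C_\kappa|x(s)-p|^2. \tag{10}$$

By (3) and (5), $(t-s')e^{-2\kappa}|\dot x(t)|^2\le\Delta(s')$. This proves (7).

(iv) The limit set is connected and, by (6), consists of isolated critical points. It is therefore a point $p$. Let $T\ge0$ be the least time such that $|x(t)-p|\le\nu$ on $[T,\infty)$.

On this interval, (6) and (9) give $\Delta\le c'|\dot x|^2=-c'\dot\Delta$. Thus $e^{t/c'}\Delta(t)$ is nonincreasing, and $|\dot x|\le-2(d/dt)\sqrt{c'\Delta}$ while $\Delta>0$. Consequently $|x(t)-p|\le2\sqrt{c'\Delta(t)}$.

Together with (10) for $s'=s+1/2$, and (4) on $[s,s']$, this proves (8) for $s\ge T$. If $T>0$, then $|x(T)-p|=\nu$, so $|x(s)-p|\ge\nu e^{-\kappa T}$ on $[0,T]$. Increasing $M$ gives (8) for all $s$. □

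The next lemma is a weak form of the Dorronsoro theorem (Ref. 19). We include the usual Fourier proof.

**Lemma 3.2.** Let $J:\mathbb R^n\to\mathbb R^n$ be a 1-Lipschitz gradient map, and let $0<\beta\le1$. For $j\ge1$, let $Y_j$ be the set of $w$ for which no symmetric matrix $A$ with $\|A\|\le1$ satisfies

$$|J(w+u)-J(w)-Au|\le\beta2^{-j}\quad\text{for all }|u|\le2^{-j}.$$

Then, for every $L>0$,

$$\sum_j\operatorname{vol}(Y_j\cap LB)\le C(n,L)\beta^{-n-2}.$$

**Proof.** Multiply $J-J(0)$ by a fixed cutoff equal to 1 on $(L+1)B$. The resulting map $\tilde J$ satisfies $\|D\tilde J\|_{L^2}\le C(n,L)$. Let $\eta$ be a smooth probability density supported in $B$, and let $\eta_s=s^{-n}\eta(\cdot/s)$. For $s=2^{-j}$ and $u\in B$, put

$$R_j(w,u)=s^{-1}[\tilde J(w+su)-\tilde J(w)]-(D\tilde J*\eta_s)(w)u.$$

As a function of $w$, this is obtained from $\tilde J$ by the Fourier multiplier

$$s^{-1}\big[e^{is\langle u,\zeta\rangle}-1-is\langle u,\zeta\rangle\hat\eta(s\zeta)\big],$$

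whose modulus is at most $C|\zeta|\min(s|\zeta|,1/(s|\zeta|))$. By the Plancherel theorem,

$$\sum_j\int_{\mathbb R^n}\int_B|R_j(w,u)|^2\,du\,dw\le C(n,L).$$

For $w\in LB$, the matrix $(D\tilde J*\eta_s)(w)$ is symmetric with norm at most 1, and $R_j(w,\cdot)$ is 2-Lipschitz on $B$. If also $w\in Y_j$, then $|R_j(w,\cdot)|$ exceeds $\beta$ somewhere in $B$, so the inner integral is at least $c(n)\beta^{n+2}$. □

We now define $\mu$. Fix a smooth $\chi\ge0$ with compact support in $(-2,2)^n$ and $\chi=1$ on $[-1,1]^n$. For $\xi=(\xi^0,\xi')\in\mathbb R\times\mathbb R^n$, put

$$b_\xi(y)=c_n(\xi^0+\langle\xi',y\rangle)\chi(y).$$

Here $c_n>0$ is so small that $\sum_{z\in\mathbb Z^n}b_{\xi_z}(y-z)$ has gradient and Hessian of norm at most $1/2$ whenever all $|\xi_z|\le1$. Choose independently and uniformly:

- $a$ in $\frac12B$;
- for each $k\ge1$, an integer $j_k$ in $\{1,\dots,2^{(3n+7)k}\}$;
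- for each $k\ge1$ and $z\in\mathbb Z^n$, a vector $\xi_{k,z}$ in the closed unit ball of $\mathbb R^{n+1}$.

With $\varepsilon_k=2^{-k}$ and $\rho_k=\varepsilon_k2^{-j_k}$, set

$$g_k(x)=\varepsilon_k\rho_k^2\sum_zb_{\xi_{k,z}}(x/\rho_k-z),\qquad h=-\langle a,\cdot\rangle+\sum_{k\ge1}g_k.$$

We have $|\nabla g_k|\le\varepsilon_k\rho_k/2$ and $\|\nabla^2g_k\|\le\varepsilon_k/2$. Give $C^2(\mathbb R^n)$ the topology of $C^2$ convergence on compact sets. Then $h$ depends continuously on the parameters, which range over a compact product space. Its law $\mu$ has compact support and satisfies the bounds of Theorem 3.1.

**Proposition 3.1.** Let $\kappa\ge3$, $f\in\mathcal F_{\kappa-1}$, and $x_0\in\mathbb R^n$. For $\mu$-almost every $h$, all critical points of $F=f+h\in\mathcal F_\kappa$ are nondegenerate, and the trajectory of $F$ issuing from $x_0$ does not converge to a saddle.

The proof requires some notation and one more lemma. For an integer $M\ge1$, let $E_M$ be the set of parameters for which there are $p\in MB$ and a unit vector $e_0$ such that (8) holds and

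$$\langle e_0,J_F(\kappa p+\tau e_0)-p\rangle\ge(1/\kappa+1/M)\tau,\qquad0<\tau\le1/M. \tag{11}$$

This set is closed, since trajectories and resolvents depend continuously on $h$.

Fix $M$ and $k$, and write $\varepsilon=\varepsilon_k$, $\rho=\rho_k$. Until the end of the proof of Proposition 3.1, all constants, including those in $O(\cdot)$, depend only on $n,\kappa,M$.

Let $J$ be the resolvent of $f+\sum_{i\ne k}g_i$. It is independent of $a$, $j_k$, and the $\xi_{k,z}$. If $x=J_F(w)$, then $x=J(w+a-\nabla g_k(x))$. Hence

$$|J_F(w)-J(w+a)|\le\varepsilon\rho. \tag{12}$$

Put $w_z=\kappa\rho z+a$. Call $z$ *flat* if $w_z\notin Y_{j_k}$, where $Y_j$ is defined from $J$ with $\beta=\varepsilon^3$. This means that, for some symmetric $A$ with $\|A\|\le1$,

$$|J(w_z+\rho u)-J(w_z)-\rho Au|\le\varepsilon^2\rho,\qquad|u|\le1/\varepsilon. \tag{13}$$

Finally, let $E_{M,z}$ be the part of $E_M$ on which $p\in\rho(z+[-\frac12,\frac12]^n)$.

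**Lemma 3.3.** There are constants $C,\gamma,k_0>0$ with the following property. Let $k\ge k_0$, fix all the parameters except $\xi=\xi_{k,z}$, and suppose that $z$ is flat. Then the set $\Xi$ of values of $\xi$ for which $E_{M,z}$ occurs has probability at most $C\varepsilon^\gamma$.

**Proof.** We show that $\Xi$ lies in a thin slab. We may assume that it contains a point $\xi_*$. The subscript $*$ refers to this value.

*Step 1. Rescaling.* Changing $\xi$ changes $F$ only inside the cube $\rho(z+[-2,2]^n)$. By uniqueness, the trajectories $x_\xi$, $\xi\in\Xi$, first meet this cube at the same time $t_1$ and at the same point. Let $p_\xi$ be their limits, and put

$$y_\xi(t)=x_\xi(t_1+t)/\rho-z,\qquad q_\xi=p_\xi/\rho-z.$$

From (8), (7), and (4), respectively,

$$|y_\xi(t)-q_\xi|\le3\sqrt nMe^{-t/M},\qquad|\dot y_\xi(t)|\le\frac C{\min(t,1)},\qquad|y_\xi(t)-y_*(t)|\le\varepsilon te^{\kappa t}. \tag{14}$$

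Write $g_k(x)=\varepsilon\rho^2\Gamma_\xi(x/\rho-z)$. Then $\Gamma_\xi-\Gamma_*=b_{\xi-\xi_*}$, and $\Gamma_\xi$ has gradient and Hessian of norm at most $1/2$. The inclusion $\dot x_\xi\in-\partial F(x_\xi)$ is equivalent to

$$\rho(z+y_\xi)=J(w_z+\rho u_\xi),\qquad u_\xi=\kappa y_\xi-\dot y_\xi-\varepsilon\nabla\Gamma_\xi(y_\xi).$$

Let $t_0=\sqrt\varepsilon$. For a.a. $t\ge t_0$ and large $k$, we have $|u_\xi|\le C/\sqrt\varepsilon\le1/\varepsilon$. With $y^0=J(w_z)/\rho-z$, which does not depend on $\xi$, (13) gives

$$y_\xi=y^0+Au_\xi+O(\varepsilon^2). \tag{15}$$

*Step 2. An unstable coordinate.* Apply (11) for $\xi_*$, with $\tau=\rho\le1/M$. Since $\kappa p_*+a=w_z+\rho\kappa q_*$, (12) and (13) yield

$$\langle e_0,Ae_0\rangle\ge1/\kappa+1/M-2\varepsilon-2\varepsilon^2.$$

For large $k$, the matrix $A$ therefore has a unit eigenvector $e$ with eigenvalue $\alpha\ge1/\kappa+1/(2M)$. The number $\lambda=\kappa-1/\alpha$ lies in $[\lambda_0,\kappa]$, where $\lambda_0>0$ depends only on $\kappa,M$.

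Put $Z_\xi=\langle e,y_\xi\rangle+\langle e,y^0\rangle/(\alpha\lambda)$. The scalar product of (15) with $e$ gives

$$\dot Z_\xi=\lambda Z_\xi-\varepsilon\,\partial_e\Gamma_\xi(y_\xi)+O(\varepsilon^2),\qquad\text{for a.a. }t\ge t_0.$$

Since $Z_\xi$ is bounded,

$$Z_\xi(t)=\varepsilon\int_t^\infty e^{-\lambda(s-t)}\partial_e\Gamma_\xi(y_\xi(s))\,ds+O(\varepsilon^2),\qquad t\ge t_0. \tag{16}$$

In particular, $Z_*=O(\varepsilon)$ on $[t_0,\infty)$. Subtracting its limit, we get

$$\langle e,y_*(t)-q_*\rangle=O(\varepsilon),\qquad t\ge t_0. \tag{17}$$

*Step 3. A linear condition on $\xi$.* Let $\gamma=\lambda_0/(4\kappa)\le1/4$. By (14),

$$|\partial_e\Gamma_\xi(y_\xi(s))-\partial_e\Gamma_\xi(y_*(s))|\le\min(1,\varepsilon e^{2\kappa s})\le\varepsilon^\gamma e^{\lambda_0s/2},$$

and $Z_\xi(t_0)-Z_*(t_0)=O(\varepsilon^{3/2})$. Subtract the identities (16) for $\xi$ and $\xi_*$ at $t=t_0$, and divide by $\varepsilon$. We obtain

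$$|\Lambda(\xi-\xi_*)|\le C\varepsilon^\gamma,\qquad\xi\in\Xi, \tag{18}$$

where $\Lambda$ is the linear form on $\mathbb R^{n+1}$ given by

$$\Lambda(\xi)=\int_{t_0}^\infty e^{-\lambda(s-t_0)}\partial_eb_\xi(y_*(s))\,ds.$$

*Step 4. A lower bound for $\Lambda$.* Take $\hat\xi=(-\langle e,q_*\rangle,e)$, so that $|\hat\xi|\le\sqrt n+1$. By (17),

$$\partial_eb_{\hat\xi}(y_*)=c_n\big[\chi(y_*)+\langle e,y_*-q_*\rangle\partial_e\chi(y_*)\big]=c_n\chi(y_*)+O(\varepsilon).$$

By (14), $\chi(y_*(s))=1$ for $s\ge T=M\log(6\sqrt nM)$. Since $\chi\ge0$,

$$\Lambda(\hat\xi)\ge c_ne^{-\kappa T}/\kappa-C\varepsilon.$$

For large $k$, the norm of $\Lambda$ is thus bounded below by a positive constant, and (18) confines $\Xi$ to a slab of width $C\varepsilon^\gamma$. □

**Proof of Proposition 3.1.** The parameters for which some critical point is degenerate form the projection of a Borel set, hence a measurable set. It is null by Lemma 3.1(i) and the Fubini theorem. Outside this set, convergence to a saddle implies that some $E_M$ occurs, by Lemma 3.1(iv). So it suffices to prove that $\mathbb P(E_M)=0$.

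Let $C_1=\kappa\sqrt n+1$ and $L=\kappa(M+\sqrt n)+1$. Call $z$ *active* if

$$|w_z|\le L,\qquad|J(w_z)-\rho z|\le C_1\rho.$$

By (12) with $w=\kappa p$, the index $z$ is active on $E_{M,z}$. Neither activity nor flatness depends on the vectors $\xi_{k,\cdot}$.

Fix $J$ and $j_k$. For each $w$, at most $(2C_1+1)^n$ indices satisfy $|J(w)-\rho z|\le C_1\rho$. Substituting $w=\kappa\rho z+a$ for each $z$ and summing, we find, for every Borel set $Y$,

$$\mathbb E_a\,\#\{z\text{ active}:w_z\in Y\}\le C\operatorname{vol}(Y\cap LB).$$

With $Y=\mathbb R^n$, the expected number of active indices is at most $C$. Next take $Y=Y_{j_k}$ and average over $j_k$. By Lemma 3.2, the probability that some active index is not flat is at most

$$C\varepsilon^{-3(n+2)}2^{-(3n+7)k}=C\varepsilon.$$

Lemma 3.3 now gives

$$\mathbb P(E_M)\le C\varepsilon+C\varepsilon^\gamma\sum_z\mathbb P(z\text{ is active and flat})\le C\varepsilon_k^\gamma.$$

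The set $E_M$ does not depend on $k$. Letting $k\to\infty$ ends the proof. □

**Proof of Theorem 3.1.** Since $\delta h\in\mathcal O_\sigma$, Proposition 2.1 gives (C1) and (C2). It also shows that, up to a linear change of time, the solution is a bounded trajectory of $f/\delta+h$. Apply Proposition 3.1 to $f/\delta$. By Lemma 3.1(iv) and (ii), the solution almost surely converges exponentially to a strong local minimizer $p$ of $f+\delta h$. Since $p\in S$ and $f=\phi$ on $S$, we obtain (C3) and (C4). □

**Remark 3.1.** Because the perturbation is small in $C^2$, (C4) carries second-order information on the original problem (1). For some $v$ with $|v|\le\delta$ and all $x\in S$ near $p$,

$$\phi(x)\ge\phi(p)+\langle v,x-p\rangle-\tfrac\delta2|x-p|^2.$$

A Borel set is *shy* if all its translates are null for one compactly supported probability measure. Its complement is called *prevalent* (Ref. 22).

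**Corollary 3.1.** Assume the conditions of Theorem 3.1.

(a) For $\mu$-almost every $h$, the initial points for which (C1)–(C4) hold form an open subset of $U$ of full Lebesgue measure, whose intersection with $S$ is dense in $S$.

(b) For all $h\in\mathcal O_\sigma$ outside a shy subset of $C^2(\mathbb R^n)$, and for a.a. $x_0\in U$, the solution of (2) converges exponentially to a strong local minimizer of $\phi+h$ on $S$.

**Proof.** The pairs $(h,x_0)\in\mathcal O_\sigma\times U$ having the property in (b) form a countable union of relatively closed sets, as one sees by fixing the constants and the radius in (C3) and (C4). Hence the Fubini theorem applies and gives full measure in (a). Density follows by applying Theorem 3.1 to a countable dense subset of $S$.

For openness, we may assume that all critical points of $f/\delta+h$ are nondegenerate. Let $x_0$ satisfy (C1)–(C4), with limit $p$. At a fixed large time, the solutions issuing from points near $x_0$ lie in $S$ and close to $p$. By (3) and (C4), they remain close to $p$. Since $p$ is an isolated critical point, Lemma 3.1(iv) shows that they converge to it exponentially.

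For (b), let $h_0\in C^2(\mathbb R^n)$ and cut it off outside a neighborhood of $K$. Proposition 3.1 applied to $f+h_0$, Lemma 3.1, and the Fubini theorem show that $h_0+h$ belongs to the exceptional set with $\mu$-probability zero. □

The measure $\mu$ uses perturbations at arbitrarily small scales. For semialgebraic data, a random power series is enough.

**Theorem 3.2.** Assume (H1) and (SC), and let $\phi,V$ be semialgebraic. Enumerate the nonconstant monomials as $P_1,P_2,\dots$, and choose $c_i>0$ such that $\sum_ic_iL^{\deg P_i}<\infty$ for all $L>0$. Let $h=\sum_i\theta_iP_i$, with $\theta_i$ independent and uniform in $[-c_i,c_i]$. Take $\sigma$ so large that all these functions lie in $\mathcal O_\sigma$. Then, for each $x_0\in U$, the solution of (2) almost surely converges exponentially to a strong local minimizer of $\phi+h$ on $S$.

**Proof.** We cut off the nonlinear parts of all polynomials and power series outside a fixed neighborhood of $K$. This does not affect (2) on $U$. Choose $\kappa$ such that $F=f+h\in\mathcal F_{\kappa-1}$ for all the $h$ considered. Write $h=h_1-\langle a,\cdot\rangle$, where $h_1$ is the nonlinear part. By Lemma 3.1, we only have to exclude convergence to a saddle.

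*Step 1. Generic structure (compare Ref. 10).* By the projection formula of Ref. 23, $\mathbb R^n$ has a finite partition into semialgebraic $C^3$ manifolds $\Sigma$ such that $W=\phi+\sigma V^+$ is $C^3$ on each $\Sigma$ and every $v\in\partial W(x)$, $x\in\Sigma$, has tangential part $\nabla_\Sigma W(x)$.

Each set $\{(x,v):x\in\Sigma,\ v\in\partial W(x)\}$ is therefore semialgebraic of dimension at most $n$. Its closure minus itself has dimension less than $n$, and so has a null image under $(x,v)\mapsto v+\nabla h_1(x)$. We also apply the Sard theorem to $(x,u)\mapsto\nabla_\Sigma(W+h_1)(x)+u$ on the normal bundle of $\Sigma$.

It follows that, for a.a. $a$, every critical point $p\in U$ of $F$ is nondegenerate and has these properties, where $\Sigma$ is the stratum containing $p$:

(a) if $v\in\partial F(x)$ and $(x,v)$ is near $(p,0)$, then $x\in\Sigma$;

(b) the Hessian $H$ of $F|_\Sigma$ at $p$ is invertible.

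Fix such an $h$, and suppose that the solution $x$ converges to a saddle $p$. Let $DJ_F(\kappa p)e=\alpha e$, with $|e|=1$ and $\alpha>1/\kappa$. At the point

$$J_F(\kappa p+\tau e)=p+\tau\alpha e+o(\tau),$$

$F$ has the subgradient $\tau(1-\kappa\alpha)e+o(\tau)$. By (a), this point lies in $\Sigma$ for small $\tau$. Hence $e\in T_p\Sigma$ and $He=-\lambda e$, where $\lambda=\kappa-1/\alpha>0$.

*Step 2. A necessary condition for persistence.* Let $g$ be a polynomial. Suppose that there are nonzero $s_i\to0$ such that the trajectories $x_i$ of $F+s_ig$ issuing from $x_0$ converge to points $p_i$, with $p_i\to p$.

By (4), $x_i\to x$ uniformly on bounded intervals. For fixed $T_0$, (3) gives

$$\int_{T_0}^\infty|\dot x_i|^2\to F(x(T_0))-F(p).$$

By (5), the velocities $\dot x_i$ are thus uniformly small on $[T_0+1,\infty)$ when $T_0$ and then $i$ are large. By (6), $x_i$ stays close to $p$ on this interval. Therefore $x_i\to x$ uniformly on $[0,\infty)$.

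By (7) and (a), there is $T$, independent of $g$, such that $x(t)$ and, for large $i$, $x_i(t)$ lie in a fixed small chart of $\Sigma$ for all $t\ge T$. If $x$ reaches $p$ at a finite time $T_*$, any $T>T_*$ will do. For $t\ge T$,

$$\dot x_i=-\nabla_\Sigma(F+s_ig)(x_i).$$

In the chart, $d_i=(x_i-x)/s_i$ is a bounded solution of

$$\dot d_i=A_i(t)d_i-\nabla_\Sigma g(x_i).$$

Here $A_i\to A$ uniformly, $A(t)$ is the derivative of $-\nabla_\Sigma F$ at $x(t)$, and $A(t)\to-H$.

By (b), the bounded solutions of $\dot d=-Hd+b$ on $[T',\infty)$ satisfy $\sup|d|\le C(|d(T')|+\sup|b|)$. For large $T'$ and $i$, the term $(A_i+H)d_i$ can be absorbed in this estimate. Together with (4), this bounds the $d_i$ uniformly. A subsequence converges to a bounded solution of $\dot d=Ad-\nabla_\Sigma g(x)$ on $[T,\infty)$, and (4) gives

$$|d(T)|\le Ce^{\kappa T}\int_0^T|\nabla g(x(t))|\,dt.$$

Since $-H$ is hyperbolic and has a positive eigenvalue, the adjoint of $\dot d=Ad$ has a nonzero exponentially decaying solution, by the roughness of exponential dichotomies (Ref. 24). Identify it, through the metric of $\Sigma$, with a tangent vector $\zeta(t)\ne0$, normalized by $|\zeta(T)|=1$. The product $\langle\zeta,\dot x\rangle$ is constant and tends to zero, so it vanishes. Integrating the derivative of $\langle\zeta,d\rangle$, we obtain

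$$\Big|\int_T^\infty\langle\zeta(t),\nabla g(x(t))\rangle\,dt\Big|\le Ce^{\kappa T}\int_0^T|\nabla g(x(t))|\,dt, \tag{19}$$

where $C$ depends only on the chart.

*Step 3. Some $C^1$ function violates (19).* Suppose first that $x$ never reaches $p$. Then $F\circ x$ is strictly decreasing, so a small ball about $x(T+1)$ meets the trajectory only within a short regular arc. Since $\zeta\perp\dot x$, there is a $C^1$ function that vanishes on this arc and has a positive derivative in the direction $\zeta$ along it. Let $g$ be its product with a nonnegative cutoff supported in the ball and positive at the center. The left side of (19) is then positive, and the right side is zero.

Suppose next that $x$ first reaches $p$ at $T_*$. Take $T=T_*+\tau$, $\zeta(t)=e^{-\lambda(t-T)}e$, and

$$g(y)=\langle e,y-p\rangle\chi((y-p)/\rho).$$

The left side of (19) equals $1/\lambda$. Since $\nabla g$ is bounded uniformly in $\rho$, the right side tends to $Ce^{\kappa T}\tau$ as $\rho\to0$. So (19) fails when $\tau$ and then $\rho$ are small.

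*Step 4. Conclusion.* Both sides of (19) are continuous in $g$ for the $C^1$ norm on a ball containing $K$. Hence (19) fails for some polynomial $g$ with rational coefficients and no constant term.

By Step 2, there are a ball $D$ with rational center and radius, and an integer $N$, such that the trajectory of $f+h$ converges to a point of $D$, while that of $f+h+sg$ does not for any $0<|s|<1/N$.

For fixed $(g,D,N)$, the functions $h$ with this property form a coanalytic, hence measurable, set. It meets each line parallel to $g$ in a countable set. As $g$ involves only finitely many coefficients, this set is null by the Fubini theorem. There are countably many triples $(g,D,N)$, so the proof is complete. □

## 4. Appendix

The first example shows that, without (SC), even convergence to the critical set can fail, and that no small perturbation restores it. A related stalling of an unconstrained flow occurs in Ref. 16.

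**Example 4.1.** In $\mathbb R^2$, let

$$V(x)=\max\{x_2,\ 2x_2-|x_1|,\ |x_1|-1,\ -1-x_2\},\qquad\phi(x)=-x_1-4x_2.$$

Then $S=[-1,1]\times[-1,0]$. We have $0\notin\partial V(x)$ on $\partial S$, so (H1) holds. Moreover,

$$\partial V(0)=\operatorname{co}\{(0,1),(1,2),(-1,2)\},\qquad[0,\sigma]\partial V(0)=\{v:2|v_1|\le v_2\le2\sigma\}.$$

Let $\sigma\ge5$, and let $\nabla h$ be small on $S$. The last set contains $(1,4)-\nabla h(0)$, so the origin is an equilibrium of (2). It is not a critical point, because $N_S(0)=\{0\}\times[0,\infty)$.

From each point near $(-1/2,-1/10)$, there is a solution that reaches the top side, slides to the origin, and rests there. For $h=0$, this contradicts conclusions (C3) and (C4) in Theorem 3.1 of Ref. 1.

Condition (SC) allows $C^{1,1}$ objectives. The exponent 1 cannot be lowered.

**Example 4.2.** Let $n=1$, $V(x)=|x|-1$, $\delta_k=2^{-k^2}$, and

$$\phi'(x)=3x+\sum_{k\ge1}k!\,\delta_k\cos(2\pi x/\delta_k).$$

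Since $\sum_k k!\,\delta_k^{1-\alpha}<\infty$, the function $\phi$ is locally $C^{1,\alpha}$ for every $\alpha<1$. Take any $h\in C^2$ with $|h'|\le1$, and put $F=\phi+h$. We claim that no solution issuing from a noncritical point $x_0\in(-1,1)$ converges to a local minimizer.

By symmetry, assume that $F'(x_0)<0$. Since $F'(1)>0$, each solution is nondecreasing and has a limit $p\in(x_0,1)$, with $F'\le0$ on $[x_0,p]$.

The terms of index less than $k$ have total Lipschitz constant $O((k-1)!)$, and those of index greater than $k$ have sum $o(k!\,\delta_k)$. Hence, for some constants $a_k$,

$$F'(x)=a_k+k!\,\delta_k[\cos(2\pi x/\delta_k)+o(1)],\quad\text{uniformly for }|x-p|\le\delta_k.$$

The inequality $F'\le0$ on $[p-\delta_k,p]$ forces $a_k\le-(1-o(1))k!\,\delta_k$. Integrating over the next period gives $F(p+\delta_k)<F(p)$ for large $k$, as claimed.

Finally, the linear perturbations used in Refs. 10–13 are not enough for (2), even with semialgebraic data and a random initial point.

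**Proposition 4.1.** There are semialgebraic $\phi,V$ on $\mathbb R^7$ satisfying (H1) and (SC), with $S$ convex, and nonempty open sets $U_0\subset S$ and $\mathcal A\subset\mathbb R^7$, with $0\in\overline{\mathcal A}$, having the following property. For large $\sigma$, all $x_0\in U_0$, and all $h=-\langle a,\cdot\rangle$ with $a\in\mathcal A$, no limit point of the solution of (2) is a local minimizer of $\phi+h$ on $S$.

**Proof.** We first construct a semialgebraic $C^2$ function $P(s)$, with values in the symmetric $2\times2$ matrices and equal to $-I$ for $s\ge2$. We require that the solution of

$$N'=I-NP(s),\qquad N(1)=0,$$

satisfy $\det N(2)<0$, with both singular values of $N(2)$ greater than 2. These conditions are open with respect to $P\in L^1(1,2)$, so it suffices to meet them with a piecewise constant $P$.

Taking $P=-\tau^{-1}\log G$ on an interval of length $\tau\to0$ multiplies $N$ on the right by any given positive definite matrix $G$. Every real $2\times2$ matrix of positive determinant is a finite product of such matrices (Ref. 25).

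Now take $P=0$ up to $s=3/2$, which gives $N=I/2$. Use short impulses to bring $N$ near $\operatorname{diag}(-1/4,-1)$. Take $P=0$ again for a time close to $1/2$, which brings $N$ near $\operatorname{diag}(1/4,-1/2)$. Final impulses bring it near $\operatorname{diag}(3,-3)$, as required.

The state is $(s,X)\in\mathbb R\times\mathbb R^{3\times2}$. Write $|X|$ for the Frobenius norm and $\|X\|$ for the operator norm. Let

$$S=\{0\le s\le3,\ \|X\|\le1\},\qquad V=\operatorname{dist}(\cdot,S),$$

$$\phi(s,X)=-s+\max(1-s,0)^2|X|+\tfrac12\operatorname{tr}(XP(s)X^T).$$

The middle term is locally a maximum of uniformly $C^{1,1}$ functions, so (SC) holds. Let $U_0=\{0<s<1/4,\ |X|<\eta\}$. Let $\mathcal A$ consist of the vectors $\varepsilon(\alpha,A)$ with $0<\varepsilon<\varepsilon_0$, $|\alpha|<1$, and $A$ close to a fixed matrix with orthonormal columns. Here $\eta$ and $\varepsilon_0$ are small.

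As long as $s\le1/2$, we have $1/2\le\dot s\le2$, and $(d/dt)|X|\le-1/8$ whenever $X\ne0$. Hence $X$ reaches 0 before $s=1/2$. From then on, its columns lie in the range of $A$, by uniqueness and the symmetry of the problem under reflection in that plane.

The matrix $X$ remains zero until $(1-s)^2=\varepsilon|A|$, and so it is $O(\varepsilon^{3/2})$ when $s=1$. For $1\le s\le2$,

$$\dot s=1+O(\varepsilon),\qquad\dot X=\varepsilon A-XP(s).$$

At $s=2$ we therefore have $X=\varepsilon[AN(2)+o(1)]$, uniformly in $(\alpha,A)$ as $\varepsilon\to0$. In particular, $\det(A^TX)<0$, and the least singular value $\varsigma$ of $X$ exceeds $\varepsilon\|A\|$.

Afterwards $s\ge2$ and $\dot X=X+\varepsilon A-Y$, where $Y$ is normal to $\{\|\cdot\|\le1\}$ at $X$. When $0<\varsigma<1$, let $u,v$ be unit singular vectors for $\varsigma$. Then $\langle u,Yv\rangle=0$, so almost everywhere

$$\dot\varsigma=\langle u,\dot Xv\rangle\ge\varsigma-\varepsilon\|A\|.$$

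Thus $\varsigma$ stays bounded away from zero. As the columns of $X$ stay in the range of $A$, every limit point satisfies $\det(A^TX)<0$.

Both $S$ and $\phi$ are invariant under $X\mapsto QX$ for $Q\in SO(3)$. If a limit point were a local minimizer, then $Q=I$ would locally maximize $\operatorname{tr}(QXA^T)$, and $XA^T$ would be symmetric. Its eigenvalues are 0 and those of $A^TX$, one of which is negative. A small rotation in the plane spanned by eigenvectors for 0 and for this negative eigenvalue increases the trace, a contradiction. □

## References

1. Nistri, P., and Quincampoix, M., *On the Dynamics of a Differential Inclusion Built upon a Nonconvex Constrained Minimization Problem*, Journal of Optimization Theory and Applications, Vol. 124, pp. 659–672, 2005.
2. Daniilidis, A., and Drusvyatskiy, D., *Pathological Subgradient Dynamics*, SIAM Journal on Optimization, Vol. 30, pp. 1327–1338, 2020.
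3. Forti, M., Nistri, P., and Quincampoix, M., *Generalized Neural Network for Nonsmooth Nonlinear Programming Problems*, IEEE Transactions on Circuits and Systems, I, Vol. 51, pp. 1741–1754, 2004.
4. Bian, W., and Xue, X., *Subgradient-Based Neural Networks for Nonsmooth Nonconvex Optimization Problems*, IEEE Transactions on Neural Networks, Vol. 20, pp. 1024–1038, 2009.
5. Davis, D., Drusvyatskiy, D., Kakade, S., and Lee, J. D., *Stochastic Subgradient Method Converges on Tame Functions*, Foundations of Computational Mathematics, Vol. 20, pp. 119–154, 2020.
6. Bolte, J., and Pauwels, E., *Conservative Set Valued Fields, Automatic Differentiation, Stochastic Gradient Methods and Deep Learning*, Mathematical Programming, Vol. 188, pp. 19–51, 2021.
7. Forti, M., Nistri, P., and Quincampoix, M., *Convergence of Neural Networks for Programming Problems via a Nonsmooth Łojasiewicz Inequality*, IEEE Transactions on Neural Networks, Vol. 17, pp. 1471–1486, 2006.
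8. Bolte, J., Daniilidis, A., and Lewis, A., *The Łojasiewicz Inequality for Nonsmooth Subanalytic Functions with Applications to Subgradient Dynamical Systems*, SIAM Journal on Optimization, Vol. 17, pp. 1205–1223, 2007.
9. Nouiehed, M., Lee, J. D., and Razaviyayn, M., *Convergence to Second-Order Stationarity for Constrained Non-Convex Optimization*, arXiv:1810.02024, 2018.
10. Drusvyatskiy, D., Ioffe, A. D., and Lewis, A. S., *Generic Minimizing Behavior in Semialgebraic Optimization*, SIAM Journal on Optimization, Vol. 26, pp. 513–534, 2016.
11. Davis, D., and Drusvyatskiy, D., *Proximal Methods Avoid Active Strict Saddles of Weakly Convex Functions*, Foundations of Computational Mathematics, Vol. 22, pp. 561–606, 2022.
12. Bianchi, P., Hachem, W., and Schechtman, S., *Stochastic Subgradient Descent Escapes Active Strict Saddles on Weakly Convex Functions*, Mathematics of Operations Research, Vol. 49, 2024.
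13. Davis, D., Drusvyatskiy, D., and Jiang, L., *Active Manifolds, Stratifications, and Convergence to Local Minima in Nonsmooth Optimization*, arXiv:2108.11832.
14. Qiu, J., Ma, B., Milzarek, A., and Zhang, J., *Stochastic Saddle Avoidance beyond Unit Excitation and Smoothness: A Pathwise Lyapunov–Perron Framework*, arXiv:2608.03001, 2026.
15. Li, J., *Nonminimizing Attraction of Stochastic Subgradient Methods on Semialgebraic Functions*, arXiv:2610.11298, 2026.
16. Li, S., and Hu, J., *Stochastic Subgradient Descent at Sharply Repulsive Points: A Bounded Noise Counterexample and Gaussian Noise Avoidance*, arXiv:2610.07777, 2026.
17. Smale, S., *On Gradient Dynamical Systems*, Annals of Mathematics, Vol. 74, pp. 199–206, 1961.
18. Alberti, G., and Ambrosio, L., *A Geometrical Approach to Monotone Functions in* $\mathbb R^n$, Mathematische Zeitschrift, Vol. 230, pp. 259–316, 1999.
19. Dorronsoro, J. R., *A Characterization of Potential Spaces*, Proceedings of the American Mathematical Society, Vol. 95, pp. 21–31, 1985.
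20. Clarke, F. H., *Optimization and Nonsmooth Analysis*, Wiley, New York, NY, 1983.
21. Brézis, H., *Opérateurs Maximaux Monotones et Semi-Groupes de Contractions dans les Espaces de Hilbert*, North-Holland, Amsterdam, 1973.
22. Hunt, B. R., Sauer, T., and Yorke, J. A., *Prevalence: A Translation-Invariant "Almost Every" on Infinite-Dimensional Spaces*, Bulletin of the American Mathematical Society, Vol. 27, pp. 217–238, 1992.
23. Bolte, J., Daniilidis, A., Lewis, A., and Shiota, M., *Clarke Subgradients of Stratifiable Functions*, SIAM Journal on Optimization, Vol. 18, pp. 556–572, 2007.
24. Coppel, W. A., *Dichotomies in Stability Theory*, Lecture Notes in Mathematics, Springer, Berlin, Vol. 629, 1978.
25. Ballantine, C. S., *Products of Positive Definite Matrices, I*, Pacific Journal of Mathematics, Vol. 23, pp. 427–433, 1967.
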